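\documentclass[a4paper,orivec]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{LWF Chain Graph Equilibria Can Be Reached Exactly in Finite Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The standard causal justification of an LWF chain graph is that its distribution is the equilibrium of a Gibbs sampler. This justification is approximate, because in general the sampler never reaches its equilibrium. We show that it becomes exact if only the timing of the updates is changed. Every positive discrete distribution that is Markovian wrt an LWF chain graph is produced exactly, from every initial state, by a finite sequence of Gibbs updates. Each update is carried out with a probability that depends on the parents and neighbors of the updated node. The same sequence produces the exact equilibrium under every intervention. The result also holds for regular Gaussian distributions, with relaxed Gibbs updates. In both families, the existence of such a finite causal process characterizes the LWF Markov property. When discrete and continuous variables are mixed, a finite local process may not exist.
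\end{abstract}

\section{Introduction}

Chain graphs (CGs) combine directed and undirected edges, and so they can describe variables that respond to some causes while interacting with each other. Under the Lauritzen-Wermuth-Frydenberg (LWF) interpretation \cite{Frydenberg,LW}, they are now used to compute causal effects in networks of interacting units \cite{OSL,TFS}. This use calls for an account of the processes that generate their distributions. Separation in directed and acyclic graphs (DAGs) does not provide one, since some LWF CGs represent independence models that no DAG represents under marginalization and conditioning \cite[Section 9.4]{RS}.

The standard account is due to Lauritzen and Richardson \cite{LR}. The connectivity components of the CG are visited in order. Within each of them, the variables are repeatedly resampled given their parents and neighbors until equilibrium is reached. An intervention holds some variables fixed throughout. This yields both the distribution of the CG and a formula for the effect of interventions, but only in the limit of infinitely many updates. Pe\~na \cite{Pena} singles this out as the weakness of the account: What is observed at a finite time need not satisfy the independencies in the CG. He proposes instead to think of a system that switches between regimes, each of them a causal model, and he proves that every CG is inclusion optimal wrt the independencies shared by a set of DAGs under conditioning. His result concerns independence models, and it does not produce the distribution or the effect of interventions. Later works have kept the limit. Ogburn et al. \cite{OSL} note that the last time slice of a DAG of local interactions is in general not described by the corresponding CG. They conjecture, and check by simulation, that the CG is a good approximation under some conditions. Teh et al. \cite{TSS} extend the equilibrium semantics to confounded systems, and they also examine finite times by simulation. Coupling from the past \cite{PW} does return exact samples, but its running time is unbounded and it monitors coupled copies of the whole system.

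In this work, we remove the limit. We keep the update mechanisms of Lauritzen and Richardson, and we let the system switch between finitely many regimes, as Pe\~na suggests. In each regime, one variable looks at its parents and neighbors and decides at random whether to update. We show that, for every positive discrete distribution that is Markovian wrt an LWF CG, the regimes can be chosen so that the system is exactly in equilibrium after a fixed number of steps. One choice works for all the initial states and all the interventions. The system is an ordinary finite causal DAG with strictly positive conditional probabilities. It has no selection bias and no deterministic nodes, and its only unobserved variables are the past values of the observed ones. We prove the same for regular Gaussian distributions, where the DAG is linear. To our knowledge, these results are new even for undirected graphs. We also show that they have no counterpart for the third classical family of CG distributions, the one that mixes discrete and continuous variables.

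Exact convergence in finite time has been studied in two other areas. Products of stochastic matrices can reach average consensus in finitely many steps \cite{HSJ,SLJJ}. There, each edge of the network can be controlled separately. In our problem the vertices of that network would be the joint configurations, and a local update must treat alike all the configurations that agree around the updated node. The closest work to ours is that of Johnson et al. \cite{JTV}, who ask which quantum states can be prepared in finite time by local maps that leave the target invariant. They give sufficient conditions for pure states and for some special classes of mixed and thermal states. Like us, they repeatedly steer the range of a singular map towards the states that it sends to the target. They steer with local unitary maps, under a controllability assumption. Our discrete updates can only average, and we assume nothing beyond positivity.

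Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} states the main theorem and reduces it to two lemmas, which are proven in Section \ref{sec:construction}. Section \ref{sec:limits} shows in which respects the theorem cannot be improved, and Section \ref{sec:discussion} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is a CG over a set $V$ of $n$ nodes, i.e. a simple graph with directed and undirected edges and no semidirected cycle. We identify nodes with singletons. The parents $pa(S)$ of a set $S$ are the nodes $u \notin S$ such that $u \to v$ is in $G$ for some $v \in S$. The neighbors of $v$ are the nodes $u$ such that $u - v$ is in $G$. The boundary $bd(v)$ consists of the parents and neighbors of $v$. A component $\tau$ of $G$ is a maximal set of nodes that is connected by undirected paths. The components can be ordered so that every directed edge points to a later component.

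Each node $v$ carries a random variable $X_v$. A distribution $p$ of $X_V$ is \emph{positive discrete} if every $X_v$ has finitely many values, at least two, and every configuration has positive probability. It is \emph{regular Gaussian} if it is Gaussian with a nonsingular covariance matrix. We always interpret $G$ as an LWF CG. We say that $p$ is Markovian wrt $G$ if every separation in $G$ is an independence in $p$, and faithful to $G$ if the converse also holds. We use the separation criterion only through the following consequence of \cite[Theorems 3.3 and 4.1]{Frydenberg}. A distribution with a positive density is Markovian wrt $G$ iff
\begin{align}
p(x) &= \prod_{\tau} p(x_\tau \mid x_{pa(\tau)}), \label{eq:F1}\\
p(x_v \mid x_{\tau \setminus v}, x_{pa(\tau)}) &= p(x_v \mid x_{bd(v)}) \quad \text{for all } \tau \text{ and } v \in \tau. \label{eq:F2}
\end{align}
In the equilibrium semantics of \cite{LR}, holding $X_A$ at the value $x_A$ gives the remaining variables the distribution
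\begin{equation}\label{eq:do}
\prod_{\tau} p(x_{\tau \setminus A} \mid x_{\tau \cap A}, x_{pa(\tau)}).
\end{equation}

A \emph{local process} over $G$ is a finite sequence of steps, fixed in advance. A step at the node $v$ replaces $X_v$ with a random value whose distribution depends only on the current values of $X_v$ and $X_{bd(v)}$. Different steps use independent randomness. A local process is a causal model over a finite DAG: There is a node for each initial value and a node for each step, and the parents of a step at $v$ are the latest copies of $v$ and $bd(v)$. The intervention $do(x_A)$ sets $X_A = x_A$ initially and deletes all the steps at nodes in $A$. The other steps are not modified and, in particular, they are not told what $A$ is. We say that a local process \emph{realizes} $p$ if, from every initial state, the final state has distribution $p$ without intervention, and distribution (\ref{eq:do}) under $do(x_A)$ for every $A \subseteq V$ and $x_A$.

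Finally, we need the Poincar\'e-Miranda theorem \cite{Kulpa}: A continuous map $\Phi : [0,1]^r \to \mathbb{R}^r$ has a zero if, for every $j$, we have $\Phi_j(\theta) > 0$ whenever $\theta_j = 0$, and $\Phi_j(\theta) < 0$ whenever $\theta_j = 1$.

\section{Exact Justification of LWF CGs}\label{sec:main}

The local processes that we construct use only the following steps. If $p$ is positive discrete, then a \emph{Gibbs step} $(v,\lambda)$ is given by a node $v$ and a function $\lambda(x_{bd(v)}) \in [0,1]$, called its rate. With probability $\lambda(X_{bd(v)})$, the step draws $X_v$ from $p(x_v \mid X_{bd(v)})$. Otherwise, it does nothing. If $p$ is regular Gaussian, let $m_v(x_{bd(v)})$ and $s_v^2$ be the mean and variance of $p(x_v \mid x_{bd(v)})$. A Gibbs step $(v,\rho)$ with $\rho \in [-1,1]$ is then the relaxed update of Adler \cite{Adler}, i.e.
\[
X_v \leftarrow m_v + \rho\,(X_v - m_v) + \sqrt{1-\rho^2}\; s_v\, \xi, \qquad \xi \sim \mathcal{N}(0,1).
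\]
The sampler in \cite{LR} uses $\lambda = 1$ and $\rho = 0$. A \emph{schedule} is a finite sequence of Gibbs steps. It is \emph{positive} if all its rates are strictly positive or, in the Gaussian case, if all its steps have $|\rho| < 1$. Every step of a positive schedule has a strictly positive conditional density.

We measure the length of a schedule against two parameters. In the discrete case, $\delta$ is the smallest of the probabilities $p(x_v \mid x_{bd(v)})$. Note that $\delta \le 1/2$, and that no variable has more than $1/\delta$ values. In the Gaussian case, $\gamma$ is the smallest eigenvalue of the precision matrices of the distributions $p(x_\tau \mid x_{pa(\tau)})$, after rescaling the variables so that these matrices have unit diagonal.

\begin{theorem}\label{the:main}
Let $p$ be positive discrete or regular Gaussian. The following are equivalent:
\begin{itemize}
\item[(i)] $p$ is Markovian wrt the LWF CG $G$.
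\item[(ii)] Some local process over $G$ realizes $p$.
\item[(iii)] Some positive schedule realizes $p$.
\end{itemize}
In the discrete case, $\delta^{-11n}$ steps suffice in (iii). In the Gaussian case, $2\pi k n^5/\gamma$ steps suffice to obtain (\ref{eq:do}) for any $k$ given sets $A$ and all their values $x_A$. Thus, $k=1$ suffices to produce $p$, and $k=2^n$ to realize it.
\end{theorem}

We first isolate the core of the problem. Assume (i). Let $S$ be a nonempty subset of a component $\tau$, and let $z$ be a configuration of $V \setminus S$. Define
\[
q_{S,z}(x_S) = p(x_S \mid z_{\tau \setminus S}, z_{pa(\tau)}).
\]
A schedule is \emph{over} $S$ if all its steps are at nodes in $S$. It is \emph{exact for} $(S,z)$ if, in addition, it gives $X_S$ the distribution $q_{S,z}$ from every initial state that agrees with $z$. By (\ref{eq:F2}), the conditional distribution of $X_v$ given $X_{S \setminus v}$ under $q_{S,z}$ is $p(x_v \mid x_{bd(v)})$. Hence, every Gibbs step at a node in $S$ preserves $q_{S,z}$. This has the following consequence.
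\begin{itemize}
\item[$(\ast)$] A schedule over $S$ is exact for $(S,z)$ as soon as some block of consecutive steps in it is exact for $(S,z)$.
\end{itemize}

We define the depth $h(S)$ recursively from the subgraph induced by $S$. A singleton has depth 0. A disconnected set has the largest depth of its connected parts. For any other set, $h(S) = 1 + \min \max\{h(S \setminus u), h(S \setminus v)\}$, where the minimum is over the edges $u - v$ in $S$. Clearly, $h(S) < |S|$.

\begin{lemma}\label{lem:discrete}
Let $p$ be positive discrete and Markovian wrt $G$. For every $(S,z)$, there is a positive schedule with at most $|S|\,\delta^{-9h(S)}$ steps that is exact for $(S,z)$.
\end{lemma}

\begin{lemma}\label{lem:gauss}
Let $p$ be regular Gaussian and Markovian wrt $G$. For every $S$, there is a positive schedule with at most $2\pi|S|^5/\gamma$ steps that is exact for $(S,z)$ for all $z$.
\end{lemma}

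\begin{proof}[of Theorem \ref{the:main}]
Clearly, (iii) implies (ii). Assume (ii). Taking $A = \emptyset$ gives (\ref{eq:F1}). Now, take $A = V \setminus v$ with $v \in \tau$, and fix the initial value of $X_v$. By (\ref{eq:do}), the final value of $X_v$ has distribution $p(x_v \mid x_{\tau \setminus v}, x_{pa(\tau)})$. The steps that are not deleted depend on $x_A$ only through $x_{bd(v)}$. This gives (\ref{eq:F2}), and thus (i).

Assume (i). For each component $\tau$, let $\sigma_\tau$ be the concatenation of the schedules given by the lemmas for all the nonempty $S \subseteq \tau$ and, in the discrete case, for all $z$. Run the schedules $\sigma_\tau$ in an order in which every directed edge points to a later component.

Consider any initial state and any intervention $do(x_A)$. Let $\tau$ be a component such that $S = \tau \setminus A$ is nonempty. While $\sigma_\tau$ runs, the variables outside $S$ stay at some configuration $z$, and those in $pa(\tau)$ already have their final values. The steps of $\sigma_\tau$ that are not deleted form a schedule over $S$. It contains the block built for $(S,z)$ intact, because that block has no steps in $A$. So, it is exact for $(S,z)$ by $(\ast)$. Therefore, given everything that happened before $\sigma_\tau$, the variables $X_S$ end with distribution $p(x_{\tau \setminus A} \mid x_{\tau \cap A}, x_{pa(\tau)})$. They are never changed again. Multiplying over the components gives (\ref{eq:do}), which is $p$ when $A = \emptyset$ by (\ref{eq:F1}). This proves (iii).

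In the discrete case, there are at most $2^n \le \delta^{-n}$ sets $S$ in total. Each has at most $\delta^{|S|-n}$ configurations $z$, and $|S| \le \delta^{-|S|}$. So, there are at most $\delta^{-n}\delta^{-n}\delta^{-9n}$ steps. In the Gaussian case, a given set $A$ only needs the blocks for the sets $\tau \setminus A$, which have at most $2\pi n^5/\gamma$ steps altogether. \qed
\end{proof}

Every LWF CG has a faithful positive distribution over binary variables \cite{Pena2009}, and a faithful regular Gaussian distribution \cite{Pena2011}. So, the theorem accounts for the independence model of the CG as well.

\begin{corollary}
For every LWF CG $G$, there are a binary and a linear Gaussian local process over $G$, both with strictly positive conditional densities, whose final states satisfy all and only the independencies represented by $G$, and which respond to every intervention according to (\ref{eq:do}).
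\end{corollary}

This does not contradict the result in \cite{RS} recalled in the introduction, because the independencies in the final state need not be separations in the DAG of the process. They hold because the process has reached equilibrium.

\section{Constructing Exact Schedules}\label{sec:construction}

Both proofs follow the same plan. A schedule acts linearly on the deviation from equilibrium, which lies in a space of finite dimension. So, it suffices to be able to cancel any one given deviation. In the discrete case, the difficulty is that Gibbs steps only average, and averaging tends to shrink a deviation without cancelling it. We overcome this by freezing one joint value of two adjacent variables. This stores a part of the deviation while the rest is evened out. The stored part is then released in the right amounts.

\begin{proof}[of Lemma \ref{lem:discrete}]
Write $q = q_{S,z}$, and let $\E$ denote expectation under $q$. Any conditional probability of a single variable under $q$ is an average of probabilities $p(x_v \mid x_{bd(v)})$, and so it is at least $\delta$. If $X_S$ has distribution $fq$, then a Gibbs step $(w,\lambda)$ with $w \in S$ changes $f$ into
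\begin{equation}\label{eq:action}
f + \lambda \cdot \big( \E[f \mid x_{S \setminus w}] - f \big).
\end{equation}
We let schedules act on all real functions $f$ of $x_S$ by this formula. The action is linear in $f$ and continuous in the rates. Since $\lambda$ does not depend on $x_w$, the step preserves $\E[f \mid x_{S \setminus w}]$ and, in particular, the mean $\E f$. A schedule over $S$ is exact iff it maps every function to its mean, i.e. iff it maps every function with mean zero to zero.

We use induction on $|S|$. If $S$ is a singleton, then one step with rate 1 is exact. Let $S$ be disconnected, and let $S'$ be one of its connected parts. No node in $S'$ has a node of $S \setminus S'$ in its boundary, and a positive distribution is determined by its single variable conditionals. So, neither $q(x_{S'} \mid x_{S \setminus S'})$ nor the steps in $S'$ depend on $x_{S \setminus S'}$. Hence, we can concatenate one exact schedule for each part, and the bound on the length follows by summing.

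From now on, $S$ is connected and $u - v$ is an edge that attains the minimum in the definition of $h(S)$. We summarize a function $f$ by the table
\[
F(i,j) = \E[f \mid x_u = i, x_v = j].
\]
We call the event $x_v = j$ row $j$, and the event $x_u = i$ column $i$. We write $q(i,j)$, $q(i \mid j)$ and $q(j \mid i)$ for the joint and conditional probabilities of these events. All means are weighted by $q$.

\medskip\noindent\emph{Row and column operations.} By induction, there is a positive schedule $\sigma_j$ that is exact for $(S \setminus v, (z,j))$. On row $j$, it replaces $f$ with the mean of that row. Let $B$ be the concatenation of all the $\sigma_j$. By $(\ast)$, the positive schedule $B$ maps $f$ to $\E[f \mid x_v]$.

For $\theta \in [0,1]$, let $R_j(\theta)$ be the result of multiplying the rate of every step at $u$ in $\sigma_j$ by $\theta \cdot 1[x_v = j]$. This is a schedule, because $v \in bd(u)$. Its steps at nodes other than $u$ do not change $F$, and its steps at $u$ do nothing outside row $j$. Therefore:
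\begin{itemize}
\item $R_j(\theta)$ does not change $F$ outside row $j$.
\item $R_j(0)$ does not change $F$ at all.
\item $R_j(1)$ replaces every entry in row $j$ with the mean of the row.
\end{itemize}
Exchanging the roles of $u$ and $v$ gives a schedule $C_i$ that replaces every entry in column $i$ with the mean of the column, and changes no other entry. We call each $\sigma_j$, $R_j(\theta)$ and $C_i$ an operation. An operation has at most $|S|\,\delta^{-9(h(S)-1)}$ steps.

\medskip\noindent\emph{Claim.} For every $f$ with mean zero, some positive schedule over $S$ maps $f$ to zero.

\medskip
It suffices to make all the row means zero, because then $B$ finishes the job. If $F = 0$, they are zero already. Otherwise, we may assume by linearity that $F(i_0,j_0) = 1 = \max |F|$ for some cell $(i_0,j_0)$. We proceed in three stages. We allow zero rates at first, and we remove them in the last stage.

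\medskip\noindent\emph{Stage 1: Making all the other entries negative.} A mixing round applies $R_j(1)$ for all $j \ne j_0$, then $C_i$ for all $i \ne i_0$, and then $R_j(1)$ for all $j \ne j_0$ again. None of these rows and columns contains $(i_0,j_0)$. So, the round leaves that entry equal to 1, and it multiplies the vector of the other entries by a stochastic matrix.

Fix $i_1 \ne i_0$ and $j_1 \ne j_0$. For a cell $(i,j) \ne (i_0,j_0)$, let $i' = i_1$ if $j \ne j_0$, and $i' = i$ otherwise. In both cases $i' \ne i_0$. The three parts of the round give weight at least $\delta$ to the three respective transitions
\[
(i,j) \to (i',j) \to (i',j_1) \to (i_1,j_1).
\]
Hence, each of the other entries becomes an average in which $F(i_1,j_1)$ has weight at least $\delta^3$. So, the round reduces the difference between the largest and the smallest of them to at most $1 - \delta^3$ times its value. After $m = \lceil \delta^{-3} \ln (4/\delta^2) \rceil$ rounds, this difference is at most $\delta^2/2$. Since $\E f = 0$, the mean of these entries is $-q(i_0,j_0)/(1 - q(i_0,j_0)) \le -\delta^2$. Therefore, all of them now lie in $[-1, -\delta^2/2]$.

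\medskip\noindent\emph{Stage 2: Equalizing the deficits.} Let $a_j = q(i_0 \mid j)$, so that $\delta \le a_j \le 1 - \delta$. Define the deficit of row $j$ as
\[
\ell_j = -\frac{1}{a_j} \sum_{i \ne i_0} q(i \mid j)\, F(i,j).
\]
Then, the mean of row $j$ is
\begin{equation}\label{eq:rowmean}
\mu_j = a_j \big( F(i_0,j) - \ell_j \big).
\end{equation}
After Stage 1, we have $\delta^3/2 \le \ell_j \le 1/\delta$ for all $j$.

A release round applies $C_{i_0}$ and then $R_j(\theta_j)$ for every $j$. Assume that all the deficits are positive when it starts. The operation $C_{i_0}$ does not change them. By (\ref{eq:rowmean}) and $\E f = 0$, it sets all the entries in column $i_0$ to
\[
\bar\ell = \sum_j q(j \mid i_0)\, \ell_j > 0.
\]
The rest of the round has no steps at $v$, and so it acts on each row separately. Hence, the new deficit of row $j$ is a continuous function of $\theta_j$ alone. It equals $\ell_j$ at $\theta_j = 0$. At $\theta_j = 1$, all the entries in the row become $a_j(\bar\ell - \ell_j)$, and so the new deficit is
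\begin{equation}\label{eq:release}
(1 - a_j)(\ell_j - \bar\ell) < (1 - \delta)\,\ell_j.
\end{equation}
By the intermediate value theorem, one round can move each deficit $\ell_j$ to any chosen value in $[(1-\delta)\ell_j, \ell_j]$. So, $m' = \lceil \delta^{-1} \ln (2/\delta^4) \rceil$ rounds can make all the deficits equal to $\ell^* = \delta^3/2$, while keeping them at least $\ell^*$ along the way.

\medskip\noindent\emph{Stage 3: Cancelling with positive rates.} One more $C_{i_0}$ would now make all the row means zero. We do this instead in a way that survives a perturbation. Append one more release round, followed by $C_{i_0}$. In this round, fix $\theta_{j_0}$ so that $\ell_{j_0}$ becomes $(1-\delta)\ell^*$, and leave $\theta = (\theta_j)_{j \ne j_0}$ free. In terms of the row means at the very end, define
\[
\Phi_j(\theta) = \mu_{j_0}/a_{j_0} - \mu_j/a_j, \qquad j \ne j_0.
\]
Column $i_0$ is constant at the end. So, by (\ref{eq:rowmean}), $\Phi_j(\theta)$ is the final deficit of row $j$ minus $(1-\delta)\ell^*$. This is positive if $\theta_j = 0$, and it is negative if $\theta_j = 1$ by (\ref{eq:release}).

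Now, replace every rate $\lambda$ in the three stages with $\max\{\lambda, \varepsilon\}$, and define $\Phi$ from the final row means of the perturbed schedule. Then $\Phi$ is jointly continuous in $(\theta,\varepsilon)$. The faces of the cube are compact, and so the strict inequalities above still hold for some $\varepsilon > 0$. For this $\varepsilon$, the Poincar\'e-Miranda theorem gives a $\theta$ with $\Phi(\theta) = 0$. All the ratios $\mu_j/a_j$ are then equal, and so all the row means have the same sign. Their weighted average is $\E f = 0$, and thus they are all zero. Appending $B$ proves the claim.

\medskip\noindent\emph{Conclusion.} Let $\kappa = 1/\delta \ge 2$. Start with the schedule $B$. It maps the functions with mean zero onto the functions of $x_v$ with mean zero, a space of dimension at most $\kappa - 1$. As long as the image under the current schedule contains some $f \ne 0$, append the schedule that the claim gives for $f$. Each time, the dimension of the image drops. So, we obtain an exact positive schedule after using the claim at most $\kappa - 1$ times.

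It remains to count. We have $m \le 2\kappa^4$ and $m' \le 2\kappa^2$. Each use of the claim takes at most $3\kappa m + (m'+2)(\kappa+1) \le 7\kappa^5$ operations, including the final $B$. So, the whole schedule takes at most $7\kappa^6 \le \delta^{-9}$ operations, i.e. at most $|S|\,\delta^{-9h(S)}$ steps. \qed
\end{proof}

The depth can be much smaller than $|S|$. Suppose that $G$ is undirected, with maximum degree $\Delta$ and treewidth $t$. Any set of two or more nodes splits into pieces of at most half its size when we delete the edges incident with a balanced separator, and there are at most $(t+1)\Delta$ such edges. Recursing on one of these edges removes it from both $S \setminus u$ and $S \setminus v$. Hence, $h(V) \le (t+1)\Delta \lceil \log_2 n \rceil$. So, for fixed $t$, $\Delta$ and $\delta$, polynomially many steps produce $p$ exactly.

In the Gaussian case, we use the known correspondence between relaxed Gibbs sampling and the relaxation methods for linear systems \cite{FP,GS}.

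\begin{proof}[of Lemma \ref{lem:gauss}]
Let $s = |S|$, and rescale the variables as in the definition of $\gamma$. The precision matrix $Q$ of $q_{S,z}$ is a principal submatrix of that of $p(x_\tau \mid x_{pa(\tau)})$. So, it does not depend on $z$, it has unit diagonal, and its eigenvalues are at least $\gamma$. Let $y$ be $x_S$ minus the mean of $q_{S,z}$. Then $x_v - m_v = (Qy)_v$. Hence, the step $(v,\rho)$ performs the linear update
\begin{equation}\label{eq:relax}
y_v \leftarrow y_v - (1-\rho)(Qy)_v
\end{equation}
and adds independent noise. A schedule thus maps $y$ to $My$ plus independent noise, where the matrix $M$ is the product of the updates (\ref{eq:relax}) and does not depend on $z$. If $M = 0$, then the final distribution does not depend on the initial state. It must then be $q_{S,z}$, because the schedule preserves $q_{S,z}$. So, we need a positive schedule with $M = 0$.

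First, we show how to make one coordinate $y_v \ne 0$ of a given vector $y$ zero. Let $W$ be the matrix of one sweep through $S$ with $\rho = -1$. Each update with $\rho = -1$ preserves $y^{\top} Q y$. So, $W$ is diagonalizable over $\mathbb{C}$, and its eigenvalues have modulus 1. Let $L$ be the strictly lower triangular part of $Q$ in the order of the sweep. By (\ref{eq:relax}), $y - Wy = 2(LWy + y + L^{\top}y)$, that is
\[
(\tfrac12 I + L)(I - W) = Q.
\]
The entries of $\frac12 I + L$ are at most 1 in absolute value, and so its norm is at most $s$. Applying both sides to an eigenvector of $W$ shows that its eigenvalue $\zeta$ satisfies $|1 - \zeta| \ge \gamma/s$. Thus, $\zeta = e^{\pm \mathrm{i}\varphi}$ with $\gamma/s \le \varphi \le \pi$.

Let $r = \lceil \pi/(2\varphi) \rceil$. Then $\pi/2 \le r\varphi \le \pi$. So, the polynomial
\[
1 - 2\cos(r\varphi)\, \omega^{r} + \omega^{2r}
\]
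has nonnegative coefficients, has degree at most $2\pi s/\gamma$, and vanishes at $\omega = \zeta$. Multiplying these polynomials over the eigenvalues of $W$, we obtain a polynomial $1 + \sum_{t \ge 1} c_t\, \omega^t$ that annihilates $W$, has degree at most $2\pi s^2/\gamma$, and has all $c_t \ge 0$. In particular,
\[
y_v + \sum_{t \ge 1} c_t\, (W^t y)_v = 0.
\]
Therefore, $(W^t y)_v$ and $y_v$ have strictly opposite signs for some $t \le 2\pi s^2/\gamma$. Now, perform $t$ sweeps with a common parameter $\rho$. The final coordinate $v$ is continuous in $\rho$. It equals $y_v$ at $\rho = 1$, and $(W^t y)_v$ at $\rho = -1$. So, it is zero for some $\rho \in (-1,1)$. This takes at most $2\pi s^3/\gamma$ steps.

Once $y_v = 0$, the updates at the other nodes keep it so, and they act on $y_{S \setminus v}$ as the updates (\ref{eq:relax}) for a principal submatrix of $Q$. The eigenvalues of this submatrix are again at least $\gamma$. So, we can make the coordinates zero one after another. Hence, any given vector is mapped to zero by a positive schedule with at most $2\pi s^4/\gamma$ steps.

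Finally, start with the empty schedule. As long as the current matrix $M$ has some $y \ne 0$ in its range, append a schedule that maps $y$ to zero. The rank of $M$ drops each time, and so $M = 0$ after at most $s$ repetitions. \qed
\end{proof}

\section{Limits of the Justification}\label{sec:limits}

LWF CGs were introduced for discrete and continuous variables together \cite{LW}, and one might expect Theorem \ref{the:main} to extend to that setting. It does not, even if we allow arbitrary local steps and ignore interventions. Let $G$ be $a \to b - c \leftarrow d$. Let $X_a$ and $X_d$ be independent standard Gaussian variables, and let $X_b, X_c \in \{0,1\}$ follow the logistic model
\[
p(x_b, x_c \mid x_a, x_d) \propto \exp(x_a x_b + \beta x_b x_c + x_c x_d), \qquad \beta \ne 0.
\]
This distribution is Markovian wrt $G$. The proof below adapts the rank bound from communication complexity \cite{MS}.

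\begin{theorem}\label{the:mixed}
No local process over $G$ that starts from a fixed state ends with the distribution $p$ above.
\end{theorem}

\begin{proof}
Assume to the contrary that a process with $T$ steps does. Write the output of each step as a function of its inputs and its own random seed. Call the seeds of the steps at $a$ and $b$ left, and the others right. All the values of $X_a$ are functions of the left seeds, and all those of $X_d$ are functions of the right seeds.

Let the history be the sequence of the outputs of the steps at $b$ and $c$. There are at most $2^T$ histories. A history $w$ occurs iff each of these steps returns the output listed in $w$ when its inputs from $b$ and $c$ are those prescribed by $w$. For the steps at $b$, this is a condition on the left seeds. For the steps at $c$, it is a condition on the right seeds. Hence, the joint law of the final $(X_a, X_d)$, restricted to the event that the history is $w$, is a product measure. It is dominated by the law of $(X_a,X_d)$, and so it has a density of the form $\alpha_w(x_a)\,\alpha'_w(x_d)$ wrt that law. Summing over the histories that end with $X_b = X_c = 0$ gives
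\[
p(0,0 \mid x_a, x_d) = \sum_w \alpha_w(x_a)\, \alpha'_w(x_d) \quad \text{almost everywhere.}
\]
So, for almost all choices of $2^T + 1$ values of $x_a$ and $2^T+1$ values of $x_d$, the square matrix with entries $p(0,0 \mid x_a, x_d)$ is singular.

On the other hand, let $\psi(x_a) = (1 + e^{x_a})/(1 + e^{\beta + x_a})$, which is positive and injective because $\beta \ne 0$. Then,
\[
p(0,0 \mid x_a, x_d) = \frac{1}{1 + e^{\beta + x_a}} \cdot \frac{1}{\psi(x_a) + e^{x_d}}.
\]
For distinct values of $x_a$ and distinct values of $x_d$, this is a Cauchy matrix with rescaled rows. So, it is nonsingular, which is a contradiction. \qed
\end{proof}

Next, we show that the exponential dependence on $n$ in the discrete case is unavoidable. The proof is the usual bottleneck argument \cite{LP}.

\begin{theorem}\label{the:lower}
For infinitely many $n$, there is a positive binary distribution $p$ that is Markovian wrt an undirected graph with $n$ nodes, and such that every schedule that realizes $p$ has at least $2^{n-1} - 1$ steps. Moreover, $1/\delta$ and the maximum degree are bounded independently of $n$.
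\end{theorem}

\begin{proof}
There are constants $\Delta$ and $\eta > 0$ such that, for infinitely many even $n$, some graph with maximum degree $\Delta$ has at least $\eta n$ edges across every partition into two equal halves \cite{HLW}. For $x \in \{-1,1\}^n$, let $p(x)$ be proportional to $4^{-D(x)/\eta}$, where $D(x)$ counts the edges whose ends disagree. Then $1/\delta \le 1 + 4^{\Delta/\eta}$. The normalizing constant is at least 1, and so the event $\sum_v x_v = 0$ has probability at most $2^n 4^{-n} = 2^{-n}$.

Take a schedule with $T$ steps that realizes $p$, and draw its initial state from $p$. Then, all the $T+1$ states have distribution $p$, and the last is independent of the first. By symmetry, the product of the initial and the final value of $\sum_v X_v$ is nonpositive with probability at least $1/2$. In that case the sum is zero at some time, because it is even and it changes by at most 2 per step. Hence, $(T+1)2^{-n} \ge 1/2$. \qed
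\end{proof}

Finally, the rates must depend both on the boundary and on the distribution. Let $G$ be $u - v$, and let $p(x_u,x_v) = (1 + t x_u x_v)/4$ on $\{-1,1\}^2$ with $0 < t < 1$. Start from the state $(1,1)$. A step at $u$ with a constant rate $\lambda$ changes the expectation of $X_u$ to $(1-\lambda)\E X_u + \lambda t\, \E X_v$, and similarly for $v$. So, both expectations stay strictly positive, whereas they are zero under $p$. In particular, the ordinary Gibbs sampler is never exact here, in whatever order it visits the nodes.

Now, fix the nodes and rates of any schedule, and let $t$ vary. The probability of ending in $(1,1)$ is a polynomial in $t$ with value 1 at $t = 1$. So, it agrees with $(1+t)/4$ for finitely many $t$ only. Conversely, any finitely many positive discrete distributions with the same state space that are Markovian wrt $G$ can share the same nodes and rates. By $(\ast)$, it suffices to concatenate their schedules within each component.

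\section{Discussion}\label{sec:discussion}

We have shown that the equilibrium semantics of LWF CGs does not need a limit. Among the positive discrete and the regular Gaussian distributions, those that are Markovian wrt a CG are exactly those generated by a finite acyclic process of local interactions that responds to interventions as in (\ref{eq:do}). Every step of the process can be taken to preserve the equilibrium of its component, and this is what lets a single process serve all the interventions. So, the objection in \cite{Pena} can be met for these two families, by means of the regime switching proposed there. For mixed distributions, Theorem \ref{the:mixed} shows that the objection applies to every local process.

Our construction also gives a finite origin to Gaussian CGs under the Andersson-Madigan-Perlman interpretation. There, each variable is a linear function of its parents plus an error, and the errors are Markovian wrt the undirected part of the CG \cite{AMP}. We can produce the errors exactly by Theorem \ref{the:main}, and then let each variable add the contribution of its parents. In these terms, the two interpretations differ in whether the parents act during the interaction or after it.

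Our result is one of existence. It does not claim that natural systems have suitably tuned rates, and it does not give a fast sampling algorithm, since the rates are computed from $p$. Two questions remain open. The first is whether weakly dependent discrete distributions over arbitrary graphs of bounded degree can be produced by schedules of polynomial length. The second is which continuous distributions other than the Gaussian ones can be reached by finitely many local steps that preserve the equilibrium.

\end{document}
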